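\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcounter{appcounter}
\renewcommand{\theappcounter}{A.\arabic{appcounter}}
\newtheorem{theoremappendix}[appcounter]{Theorem}
\newtheorem{lemmaappendix}[appcounter]{Lemma}

\title{\LARGE \bf
A Short Proof of Trajectory Approximation\\
of the Continuity Equation by Neural ODEs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of a theorem of Elamvazhuthi, Gharesifard, Bertozzi and
Osher on neural ordinary differential equations (ODEs). The theorem states
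that a neural ODE with piecewise constant weights can follow, uniformly in
time and to any accuracy in the $2$-Wasserstein distance, a compactly
supported solution of the continuity equation driven by a bounded Lipschitz
vector field. Earlier arguments reach the neural ODE through intermediate
systems, each of which needs its own convergence proof. We fix a finite set of
layers before choosing the time step. The neural ODE can then be compared
directly with the target, by one application of Gr\"onwall's inequality. An
appendix, which this proof does not use, removes the assumption of compact
support by a different argument.
\end{abstract}

\section{INTRODUCTION}

Neural ordinary differential equations (ODEs) model a deep residual network as
a control system, in which depth plays the role of time and the weights are
the inputs \cite{e2017,haber2017,chen2018}. Questions about the expressive
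power of the network then become questions of controllability. This point of
view has led to approximation theorems for maps \cite{li2023,tabuada2023} and
for probability measures \cite{ruiz2023}.

Those theorems concern the state at the final time. In
\cite[Theorem IV.1]{egbo2022}, Elamvazhuthi, Gharesifard, Bertozzi and Osher
showed that a neural ODE can follow a whole curve of measures, if the curve is
generated by a bounded Lipschitz vector field. Their proof has three stages.
The field is made piecewise constant in time, each piece is replaced by a wide
network, and each wide network is imitated by switching rapidly among its
terms. Every stage has its own compactness argument for curves in Wasserstein
space, and two of them rely on a result of \cite{pogodaev2016} on the flows of
weakly convergent vector fields.

The work closest to ours, and the simplest treatment that we know, is the note
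\cite{elam2025}. It carries out the third stage, for a time-independent wide
network, using growth bounds, an averaging estimate adapted from
\cite{artstein2007}, and Gr\"onwall's inequality. To obtain the full theorem
by that route, one must still supply the first two stages. The same
separation, between uniform approximation of a field and splitting of a sum of
fields, appears in results on the final-time map
\cite{li2023,duan2022}, \cite[Lemma 3.3]{cai2026}. For the ReLU activation and
fields of high Sobolev regularity, a probabilistic construction with a rate is
given in \cite{geshkovski2026}.

\emph{Statement of Contributions:} We prove \cite[Theorem IV.1]{egbo2022},
under its original hypotheses, in a single stage. The observation that makes
this possible is that all time averages of the target field lie in one compact
set of functions. Finitely many layers therefore suffice to approximate all of
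them, whatever the time step. As a result, the proof involves no intermediate
flow, no weak convergence and no growth bound for the neural ODE. It uses the
Arzel\`a--Ascoli theorem once, Gr\"onwall's inequality once, and the method of
characteristics.

The switching pattern that we use is that of \cite{egbo2022}, and the way we
split the error is the usual one in averaging theory, as in
\cite[Lemma 4]{elam2025}. Finite nets are also familiar from the relaxation of
differential inclusions \cite{aubin1984}. Our contribution is the use of such
a net to eliminate the first two stages. The appendix contains an independent
argument that needs no averaging estimate and applies to every initial measure
with finite second moment. It is less elementary, since it quotes two further
classical theorems.

\section{Problem Formulation and Motivation}
\label{sec:prob}

Fix $d\geq 1$, $T>0$ and an \emph{activation function}
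$\sigma:\mathbb{R}\to\mathbb{R}$. Let $\Sigma:\mathbb{R}^d\to\mathbb{R}^d$
apply $\sigma$ to each coordinate. By a \emph{layer} we mean a vector field
\[
f(x)=A\Sigma(Wx+\theta),\qquad
A,W\in\mathbb{R}^{d\times d},\ \theta\in\mathbb{R}^d .
\]
Every real multiple of a layer, including zero, is a layer. The neural ODE
\begin{equation}
\label{eq:node}
\dot y=Q_t(y),\qquad Q_t(y)=A(t)\Sigma(W(t)y+\theta(t)),
\end{equation}
uses one layer at each instant. Our control inputs
$A(\cdot),W(\cdot),\theta(\cdot)$ will always be piecewise constant, with
finitely many pieces. If the initial state has law $\mu_0$, then the law
$\nu_t$ of $y(t)$ satisfies
\begin{equation}
\label{eq:neural}
\partial_t\nu_t+\nabla\cdot(Q_t\nu_t)=0,\qquad \nu_0=\mu_0 .
\end{equation}
The curve to be followed starts at the same measure $\mu_0$ and solves
\begin{equation}
\label{eq:target}
\partial_t\mu_t+\nabla\cdot(V_t\mu_t)=0
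\end{equation}
for a given field $V:[0,T]\times\mathbb{R}^d\to\mathbb{R}^d$.

\begin{problem}
\label{prob:main}
Given $V$, $\mu_0$ and a tolerance, find control inputs that keep $\nu_t$
within that tolerance of $\mu_t$ throughout $[0,T]$.
\end{problem}

The problem arises when the intermediate distributions matter, for example in
fitting population dynamics or steering a swarm \cite{egbo2022}. Its
difficulty is that a layer has only $d$ neurons, so that in general $Q_t$
cannot be close to $V_t$ at any instant.

\section{Notation and Preliminaries}
\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and $B_r(0)$ for the closed ball of
radius $r$ about the origin. The space $\mathcal{P}_2(\mathbb{R}^d)$ consists
of the Borel probability measures with finite second moment, and $F_\#\mu$ is
the image of $\mu$ under a Borel map $F$. The $2$-Wasserstein distance is
given by
\[
W_2(\mu,\nu)^2=\inf_\gamma\int|x-y|^2\,d\gamma(x,y),
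\]
where $\gamma$ ranges over the probability measures on
$\mathbb{R}^d\times\mathbb{R}^d$ with marginals $\mu$ and $\nu$. A \emph{weak
solution} of \eqref{eq:neural} or \eqref{eq:target} is a curve in
$C([0,T];\mathcal{P}_2(\mathbb{R}^d))$ that starts at $\mu_0$ and satisfies
the equation in the sense of distributions.

The following are the hypotheses of \cite[Theorem IV.1]{egbo2022} on $V$ and
$\sigma$.

\begin{assumption}
\label{asmp:vec}
For each $x$, the map $t\mapsto V_t(x)$ is measurable. There are $C,K>0$ such
that, for all $t\in[0,T]$ and $x,y\in\mathbb{R}^d$,
\[
|V_t(x)|\leq C,\qquad |V_t(x)-V_t(y)|\leq K|x-y| .
\]
\end{assumption}

\begin{assumption}
\label{asmp:act}
The function $\sigma$ has two properties.
\begin{enumerate}
\item \textbf{(Regularity)} It is globally Lipschitz.
\item \textbf{(Density)} On each compact set, every function in
$C(\mathbb{R}^d;\mathbb{R})$ is a uniform limit of linear combinations of the
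functions $\sigma(w^Tx+b)$, where $w\in\mathbb{R}^d$ and $b\in\mathbb{R}$.
\end{enumerate}
\end{assumption}

The logistic function and the ReLU are examples
\cite{cybenko1989,leshno1993}. By the first property, each layer is globally
Lipschitz. For $a\in\mathbb{R}^d$, the field $a\,\sigma(w^Tx+b)$ is a layer:
take $a$ as the first column of $A$, $w^T$ as the first row of $W$, $b$ as the
first entry of $\theta$, and all other entries zero. The second property,
applied to each coordinate, thus shows that finite sums of layers are dense in
$C(\Omega;\mathbb{R}^d)$ for every closed ball $\Omega$.

We also recall the method of characteristics \cite[Section 8.1]{ags2008}. Let
a field $U_t(x)$ be measurable in $t$ and globally Lipschitz in $x$, uniformly
in $t$, with $\sup_t|U_t(0)|<\infty$. Then $\dot x=U_t(x)$ has a unique flow
$\Phi_t$ on $[0,T]$ with $\Phi_0=\mathrm{id}$. For
$\mu_0\in\mathcal{P}_2(\mathbb{R}^d)$, the curve $(\Phi_t)_\#\mu_0$ is the
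unique weak solution of the corresponding continuity equation. We write $X_t$
for the flow of $V$ and $Y_t$ for that of $Q$, so that
\begin{equation}
\label{eq:char}
\mu_t=(X_t)_\#\mu_0,\qquad \nu_t=(Y_t)_\#\mu_0 .
\end{equation}

\section{Analysis}
\label{sec:ana}

This section contains the complete proof of the following answer to
Problem~\ref{prob:main}, which is \cite[Theorem IV.1]{egbo2022}.

\begin{theorem}
\label{thm:main}
\textbf{(Main Result)}
Let Assumptions~\ref{asmp:vec} and~\ref{asmp:act} hold, let
$\mu_0\in\mathcal{P}_2(\mathbb{R}^d)$ be compactly supported, and let $\mu$ be
the weak solution of \eqref{eq:target}. For each $\epsilon>0$, there are
piecewise constant control inputs $A(\cdot),W(\cdot),\theta(\cdot)$ for which
the weak solution $\nu$ of \eqref{eq:neural} satisfies
\[
\sup_{t\in[0,T]}W_2(\nu_t,\mu_t)\leq\epsilon .
\]
\end{theorem}

The plan is to cut $[0,T]$ into short steps, approximate the average of $V$
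over each step by a mean of layers, and run those layers one after another
during that step. At first sight this is circular. The layers depend on the
step, while the step must be short relative to their sizes and Lipschitz
constants, about which Assumption~\ref{asmp:act} gives no information. The
next lemma allows us to choose the layers first.

\begin{lemma}
\label{lem:finite}
Let Assumption~\ref{asmp:act} hold, let $\Omega$ be a closed ball, and let
$C,K,\delta>0$. There are a finite set $\mathcal{D}$ of layers and an integer
$m\geq1$ with the following property. For every $K$-Lipschitz map
$v:\Omega\to\mathbb{R}^d$ with $|v|\leq C$, there are
$f_1,\dots,f_m\in\mathcal{D}$ such that
\[
\sup_{z\in\Omega}\Big|\frac1m\sum_{i=1}^m f_i(z)-v(z)\Big|<\delta .
\]
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, these maps $v$ form a compact subset of
$C(\Omega;\mathbb{R}^d)$. By density, it is covered by the open balls of
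radius $\delta$ centered at sums of layers. Take a finite subcover. After
adding zero layers, each of its centers is a sum of the same number $m$ of
layers. Let $\mathcal{D}$ consist of all these layers, multiplied by $m$.
\end{proof}

We can now compare the two flows directly.

\begin{proposition}
\label{prop:flow}
Let Assumptions~\ref{asmp:vec} and~\ref{asmp:act} hold, and let
$r,\epsilon>0$. There are piecewise constant control inputs such that
$|Y_t(x_0)-X_t(x_0)|\leq\epsilon$ for all $t\in[0,T]$ and $x_0\in B_r(0)$.
\end{proposition}

\begin{proof}
Set $\Omega=B_{r+CT+\epsilon}(0)$, choose $\delta>0$ with
$(2T+1)\delta e^{KT}<\epsilon$, and take $\mathcal{D}$ and $m$ from
Lemma~\ref{lem:finite}. Since $\mathcal{D}$ is finite, there is
$M\geq\max\{1,C,K\}$ such that every $f\in\mathcal{D}$ is $M$-Lipschitz and
bounded by $M$ on $\Omega$. Finally, choose an integer $N\geq1$ so that the
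step $h=T/N$ satisfies $2M^2h\leq\delta$.

For each interval $I_n=[nh,(n+1)h)$, $0\leq n<N$, the average
$\frac1h\int_{I_n}V_s\,ds$ is $K$-Lipschitz and bounded by $C$. Let
$f_1,\dots,f_m$ be the layers that Lemma~\ref{lem:finite} provides for it.
Divide $I_n$ into $m$ equal intervals, and let $Q_s=f_i$ on the $i$th. This
defines the control inputs. On $\Omega$, the difference $E_s=Q_s-V_s$ is
$2M$-Lipschitz and bounded by $2M$, and by construction
\begin{equation}
\label{eq:mean}
\Big|\int_{I_n}E_s(z)\,ds\Big|\leq\delta h
\qquad\text{for all } z\in\Omega .
\end{equation}

Fix $x_0\in B_r(0)$, and put $x(t)=X_t(x_0)$ and $y(t)=Y_t(x_0)$. Let $\tau$
be the largest time in $[0,T]$ such that $|y-x|\leq\epsilon$ on $[0,\tau]$.
Since $|x(t)|\leq r+CT$, the curve $y$ stays in $\Omega$ up to time $\tau$,
and so its speed there is at most $M$. If $I_n\subset[0,\tau]$, then
$|y(s)-y(nh)|\leq Mh$ on $I_n$, and \eqref{eq:mean} with $z=y(nh)$ gives
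\[
\Big|\int_{I_n}E_s(y(s))\,ds\Big|\leq\delta h+2M^2h^2\leq2\delta h .
\]
For $t\leq\tau$, the interval $[0,t]$ consists of at most $N$ intervals $I_n$
and a remainder of length less than $h$. The remainder contributes at most
$2Mh\leq\delta$ to the integral of $E_s(y(s))$. Integrating the identity
\[
\dot y-\dot x=E_s(y)+\big(V_s(y)-V_s(x)\big),
\]
we therefore obtain, for $t\leq\tau$,
\[
|y(t)-x(t)|\leq(2T+1)\delta+K\int_0^t|y(s)-x(s)|\,ds .
\]
By Gr\"onwall's inequality, $|y-x|\leq(2T+1)\delta e^{KT}<\epsilon$ on
$[0,\tau]$. The inequality is strict, so continuity and the maximality of
$\tau$ force $\tau=T$.
\end{proof}

It remains to pass from trajectories to measures.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $r>0$ with $\operatorname{supp}\mu_0\subset B_r(0)$, and take the
inputs of Proposition~\ref{prop:flow}. By \eqref{eq:char}, the measure
$(Y_t,X_t)_\#\mu_0$ has marginals $\nu_t$ and $\mu_t$. Hence
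\begin{equation}
\label{eq:couple}
W_2(\nu_t,\mu_t)^2\leq\int|Y_t-X_t|^2\,d\mu_0 ,
\end{equation}
and the right-hand side is at most $\epsilon^2$ for every $t\in[0,T]$.
\end{proof}

\section{Conclusion}

Choosing the layers before the time step reduces the trajectory approximation
theorem to one comparison of two flows. The proof also shows that the same
inputs work for every initial measure supported in $B_r(0)$, and in every
distance $W_p$, $1\leq p\leq\infty$. For a given activation and dimension, the
finite set of weights and the grid of switching times depend only on $r$, $C$,
$K$, $T$ and $\epsilon$. The field $V$ determines only which layer is used on
each cell of the grid. Bounding the number of cells would require a
quantitative form of the density assumption.

\appendix

Nothing above depends on this appendix, in which we remove the assumption of
compact support.

\begin{theoremappendix}
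\label{thm:p2}
Theorem~\ref{thm:main} holds for every
$\mu_0\in\mathcal{P}_2(\mathbb{R}^d)$.
\end{theoremappendix}

The idea is to steer as close as possible to the current target in
$L^2(\mu_0)$. The remaining error is then orthogonal to every layer, and hence
to every bounded vector field, evaluated at the current state. This use of
nearest points comes from the flow invariance theorems of Bony and Brezis
\cite{bony1969,brezis1970}, and the recursion for the squared error resembles
that of greedy approximation \cite{jones1992}. We quote two results.
\begin{enumerate}
\item If $S$ is a nonempty closed subset of a real Hilbert space, then the
points that have a nearest point in $S$ are dense in that space
\cite{stechkin1963,edelstein1968}.
\item If $\psi:\mathbb{R}\to\mathbb{R}$ is continuous, bounded and
nonconstant, then the functions $\psi(w^Tx+b)$ span a dense subspace of
$L^2(\lambda)$ for every finite Borel measure $\lambda$ on $\mathbb{R}^d$
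\cite[Theorem 1]{hornik1991}.
\end{enumerate}
Under Assumption~\ref{asmp:act}, each function $\sigma(\cdot+a)-\sigma$,
$a\in\mathbb{R}$, is continuous and bounded. If all of them were constant,
$\sigma-\sigma(0)$ would be additive and continuous, so $\sigma$ would be
affine, contrary to the density property. By the second result, sums of layers
are therefore dense in $L^2(\lambda;\mathbb{R}^d)$ for every
$\lambda\in\mathcal{P}_2(\mathbb{R}^d)$.

Let $H=L^2(\mu_0;\mathbb{R}^d)$, with norm $\|\cdot\|$. We say that inputs
with flow $Y_t$ \emph{move} $Z\in H$ along the path $t\mapsto Y_t\circ Z$.

\begin{lemmaappendix}
\label{lem:step}
Let Assumption~\ref{asmp:act} hold, let $h>0$, and let $P,Z_0\in H$ satisfy
$\|P-Z_0\|<\rho$. Let $v:\mathbb{R}^d\to\mathbb{R}^d$ be $\ell$-Lipschitz with
$|v|\leq c$. There are piecewise constant inputs that move $Z_0$ in time $h$,
within the open ball $\mathcal{U}$ of radius $\rho$ about $P$, to a point
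$Z_1$ with
\[
\|P+v\circ P-Z_1\|^2<(1+2\ell)\rho^2+c^2 .
\]
\end{lemmaappendix}

\begin{proof}
Let $R$ be the set of points to which $Z_0$ can be moved within $\mathcal{U}$
in some finite time, and let $S$ be its closure. Then $Z_0\in R$. By rescaling
time and $A(\cdot)$, each point of $R$ can be reached in time $h$. Let
$\eta>0$ satisfy $\|P-Z_0\|+2\eta<\rho$. Choose $P'$ within distance $\eta$ of
$P$ that has a nearest point $Z\in S$. Then
\begin{equation}
\label{eq:near}
\|P'-Z\|\leq\|P-Z_0\|+\eta ,
\end{equation}
and so $Z\in\mathcal{U}$.

Let $f$ be a layer with Lipschitz constant $L$ and flow $\varphi_s$,
$s\in\mathbb{R}$. Gr\"onwall's inequality shows that $\varphi_s$ is
$e^{L|s|}$-Lipschitz and that
\begin{equation}
\label{eq:dom}
|\varphi_s(z)-z|\leq|s|e^{L|s|}|f(z)| .
\end{equation}
Since $f\circ Z\in H$, there are $s_0>0$ and a neighborhood $O$ of $Z$ such
that $\varphi_s\circ Z'\in\mathcal{U}$ for all $|s|\leq s_0$ and $Z'\in O$.
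Both $f$ and $-f$ are layers, so for these $s$ we have
$\varphi_s\circ Z'\in R$ whenever $Z'\in R\cap O$. Letting $Z'\to Z$ gives
$\varphi_s\circ Z\in S$. Thus $\|P'-\varphi_s\circ Z\|^2$ has a local minimum
at $s=0$. By \eqref{eq:dom} and dominated convergence,
$(\varphi_s\circ Z-Z)/s\to f\circ Z$ in $H$ as $s\to0$, and therefore
\[
\langle P'-Z,\,f\circ Z\rangle=0 .
\]
By linearity and density in $L^2(Z_\#\mu_0;\mathbb{R}^d)$, the same holds with
$v$ in place of $f$. Consequently,
\begin{align*}
\|P'+v\circ P'-Z\|^2
&=\|P'-Z\|^2+\|v\circ P'\|^2\\
&\quad+2\langle P'-Z,\,v\circ P'-v\circ Z\rangle\\
&\leq(1+2\ell)\|P'-Z\|^2+c^2 .
\end{align*}
The point $P'+v\circ P'$ is within $(1+\ell)\eta$ of $P+v\circ P$. Using
\eqref{eq:near} and letting $\eta\to0$, we obtain
\[
\operatorname{dist}(P+v\circ P,R)^2\leq(1+2\ell)\|P-Z_0\|^2+c^2 .
\]
Since $\|P-Z_0\|<\rho$, some $Z_1\in R$ has the required property.
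\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p2}]
Let $h=T/N$, and write the flow map of $V$ from time $nh$ to time $(n+1)h$ as
$\mathrm{id}+v_n$. Then $|v_n|\leq Ch$, and by Gr\"onwall's inequality $v_n$
is Lipschitz with constant $\ell=\int_0^hKe^{Ks}ds=e^{Kh}-1$. Put
\[
\rho_n=Ch\,e^{Knh}\sqrt{n+1} .
\]
As $1+2\ell\leq e^{2Kh}$, we have $(1+2\ell)\rho_n^2+C^2h^2\leq\rho_{n+1}^2$.
Start from $Y_0=X_0=\mathrm{id}\in H$, and for $n=0,\dots,N-1$ apply
Lemma~\ref{lem:step} with $P=X_{nh}$, $Z_0=Y_{nh}$, $v=v_n$ and $\rho=\rho_n$.
Each application gives $\|X_{(n+1)h}-Y_{(n+1)h}\|<\rho_{n+1}$, which is the
hypothesis of the next. For $t\in[nh,(n+1)h]$, the resulting flow satisfies
\[
\|Y_t-X_t\|\leq\rho_n+Ch\leq Ce^{KT}\sqrt{Th}+Ch .
\]
This is at most $\epsilon$ for large $N$. The theorem follows from
\eqref{eq:couple}, which holds for every
$\mu_0\in\mathcal{P}_2(\mathbb{R}^d)$.
\end{proof}

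\end{document}
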